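\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\m}{\setminus}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Gp}{\Gamma^{+}}
\newcommand{\Gm}{\Gamma^{-}}

\begin{document}

\title{Lehman's criterion for the Shannon game on claw-free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shannon game (the switching game on vertices) is solved on claw-free graphs. Once the dead edges between neighbours of a terminal have been added, Short wins as second player exactly when the graph contains the line graph of a multigraph that includes the terminals and has two edge-disjoint spanning trees, up to one kind of exceptional block with eight vertices. The block is needed only in the presence of an induced five-wheel. The winner and an optimal move can be found in polynomial time on claw-free graphs, whereas the game is PSPACE-complete on graphs with no induced $K_{1,4}$.
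\end{abstract}

\maketitle

\section{Introduction}

Shannon's switching game has two forms. When the players claim edges, Lehman \cite{Lehman} showed that the outcome is governed by pairs of edge-disjoint spanning trees, and it can be computed in polynomial time \cite{Edmonds,Bruno}. When they claim vertices, deciding the winner is PSPACE-complete \cite{ET}, even for positions of Hex \cite{Reisch}. The edge game is the vertex game on a line graph, so one would like to know how far beyond line graphs Lehman's solution reaches.

Bj\"ornsson {\em et al.} \cite{Bj} simplified the vertex game by filling in dead and captured vertices. Steane \cite{Steane} added dead edges, and detected such simplifications through clique conditions on neighbourhoods. For example, a set threatens a vertex precisely when the remaining neighbours of that vertex form a clique. These methods shrink many positions but do not in general finish the analysis.

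In this paper we solve the game on graphs where a condition of this kind holds everywhere: for every edge $uv$, the neighbours of $v$ outside the closed neighbourhood of $u$ form a clique. These are the claw-free graphs. We show that Lehman's criterion remains valid on them, with a single exceptional block (theorem \ref{th:main}), and that the game can be solved in polynomial time (theorem \ref{th:alg}). Excluding the next larger star already leaves the game PSPACE-complete. The step from line graphs to claw-free graphs parallels the extension of maximum matching to stable sets by Minty \cite{Minty} and Sbihi \cite{Sbihi}. We know of no earlier result of this kind for the Shannon game. The polynomial algorithm for Maker--Breaker games of rank three \cite{GGS} applies only when the minimal winning sets of one player are very small.

Our decomposition follows ideas developed for other purposes. Strips and homogeneous pairs of cliques are central to the structure theory of Chudnovsky and Seymour \cite{CS}, and the pieces in section \ref{s:pieces} are versions of their strips. Ungluing a clique, examining distance layers, and replacing strips by gadgets in a line graph come from Faenza, Oriolo and Stauffer \cite{FOS}; our marks are the lifting nodes of \cite{NS}. We prove all the structural facts that we need.

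\section{Game definition}

The board is a finite simple graph $G$ with non-adjacent terminals $s,t$. The other vertices are called {\em cells}. In turn, Short colours a cell black and Cut deletes an uncoloured cell. Short wins if the terminals are joined by a path of black cells.

This is a {\em monotone game}: the winner is an increasing function of the set of black cells. An extra move never harms a player, so such a game has one of three {\em values}. We put $\val=2$ if Short wins moving second, $\val=0$ if Cut wins moving second, and $\val=1$ if the first player wins.

\begin{lemma}\label{lm:sub}
Let the cells of a game be partitioned into sets $U_i$, each carrying a monotone game, and let the winner be an increasing function of the winners of these games. Then the value is unchanged when the game on $U_i$ is replaced by another of the same value.
\end{lemma}

Proof: simplify the game by replacing each $U_i$ of value 1 by one cell, and awarding each $U_i$ of value 0 or 2 to Cut or Short respectively. The winner of the simplified game wins the original as follows. He treats the first move in a set of value 1 as a move on its cell. When his strategy calls for that cell, he opens in the set with his first-player strategy. In the sets that he has opened or been awarded, he answers the opponent locally. Otherwise he passes. $\Box$

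In particular, if Short needs to win just one of several disjoint games, their values add, subject to a maximum of 2.

\begin{theorem}\label{th:lehman}
(Lehman \cite{Lehman}) In the edge game on a multigraph with terminals $s,t$, Short wins moving second if and only if some subgraph containing $s,t$ has two edge-disjoint spanning trees. He wins moving first if and only if this holds after a new edge $st$ is added.
\end{theorem}

The trees can be found in polynomial time \cite{Edmonds,Bruno}.

\subsection{Notation and terminology}

We write $\Gamma(v)$ and $\Gamma[v]$ for the open and closed neighbourhoods of $v$. Cliques need not be maximal. A vertex is {\em simplicial} if its neighbourhood is a clique, and {\em mixed} on a set if it has both a neighbour and a non-neighbour there. A {\em claw} $(v;x,y,z)$ is a vertex $v$ with three pairwise non-adjacent neighbours. A {\em five-wheel} is a vertex with an induced 5-cycle in its neighbourhood. A vertex whose neighbourhood is covered by two cliques is the centre of neither.

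To {\em short} a cell is to turn its neighbourhood into a clique and delete it. Two cells with the same closed neighbourhood are captured \cite{Bj,Steane}: both may be shorted without changing the value. A player {\em pairs} two cells by answering a move on either with the other.

Edges between neighbours of the same terminal are dead \cite{Steane}, since no shortest black path uses them. {\em We add all these edges at the outset}, so that both terminals are simplicial. If no cell was the centre of a claw, the resulting graph is claw-free and has no new five-wheel. Indeed, after treating $s$, a cell $v\in\Gamma(s)$ has its neighbourhood covered by the cliques $\Gamma[s]$ and $\Gamma(v)\m\Gamma[s]$. The other cells only gain edges between their neighbours, and a new induced 5-cycle there would have come from an induced path on five vertices, hence from a claw.

\section{Frames}

{\bf Definition} A {\em frame} in $G$ is a loopless multigraph $R$ whose edges are distinct cells of $G$, and whose vertices are $s$, $t$ and some {\em free} vertices, such that
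\begin{itemize}
\item[(i)] every edge of $R$ at a terminal is adjacent in $G$ to that terminal;
\item[(ii)] any two edges of $R$ at the same free vertex are adjacent in $G$.
\end{itemize}
It is {\em strong}, or of order 2, if $R$ has two edge-disjoint spanning trees. It is {\em weak}, or of order 1, if this holds after a new edge $st$ is added.

Thus $G$ contains the line graph of $R$ as a subgraph, not necessarily induced. A strong frame is also weak.

{\bf Definition} A {\em block} of $R$ is a subgraph with vertices $u,v,w,q_1,q_2$ and eight edges
\[
\alpha=uw,\quad \beta=wv,\quad a_i=uq_i,\quad b_i=q_iv,\quad c_i=wq_i \qquad(i=1,2),
\]
where $w,q_1,q_2$ are free and meet no other edge of $R$. In a {\em relaxed frame}, some edge-disjoint blocks are designated, and in each of them $\alpha$ need not be adjacent to $\beta$ in $G$. All other requirements are retained.

\begin{theorem}\label{th:main}
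Let $G$ be a claw-free graph with simplicial terminals. Short wins moving second if and only if $G$ has a strong relaxed frame. He wins moving first if and only if $G$ has a weak relaxed frame. If $G$ has no five-wheel, the word `relaxed' may be omitted.
\end{theorem}

One direction is easy and holds in every graph.

\begin{lemma}\label{lm:suff}
If there is a relaxed frame of order $i$, then $\val\ge i$.
\end{lemma}

Proof: for an ordinary frame, Short uses Lehman's strategy on $R$. Next we check that, moving second, he can join $u$ to $v$ within a block. If Cut takes one of $a_1,b_1,c_1$, Short takes $c_2$ and pairs $\alpha$ with $a_2$ and $\beta$ with $b_2$. The other index is symmetric. If Cut takes $\alpha$ or $\beta$, the remaining seven edges are an ordinary weak frame between $u$ and $v$, since adding $uv$ gives a wheel with four spokes. Short can therefore play each designated block separately, and use Lehman's strategy on the multigraph obtained by contracting the blocks. $\Box$

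{\bf Example} The exception is necessary. Let $\Theta$ consist of the eight cells of one block with $u=s$, $v=t$, having only the required adjacencies and the dead edges. It is claw-free and has value 2. Its cliques of cells have at most three members, so an ordinary strong frame on $k$ vertices would satisfy $4(k-1)\le3k$. No cell is adjacent to both terminals, which rules out $k\le3$. For $k=4$ the frame would be cubic, with edges $\Gamma(s)\cup\Gamma(t)$. The only triangles in that set are $\Gamma(s)$ and $\Gamma(t)$, so the frame would be disconnected.

\medskip
We will construct frames by three rules.
\begin{itemize}
\item[(T1)] Contracting a subgraph that has two edge-disjoint spanning trees does not affect whether the whole multigraph has two. Such subgraphs include a pair of parallel edges, a triangle with one side doubled, $K_4$, and the wheel with four spokes.
\item[(T2)] The order of a frame is preserved if an edge $uv$ is replaced by a weak frame with terminals $u,v$, or two parallel edges by a strong one. For the first statement, note that a weak frame contains a spanning tree and a disjoint forest connecting every vertex to $u$ or $v$.
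\item[(T3)] A weak frame becomes strong if a new vertex is joined to $s$, $t$ and any vertex $x$. The first two new edges replace $st$ in one tree, and the third extends the other.
\end{itemize}

Small frames will be written by listing the edges at each free vertex. Here $a,a'$ denote neighbours of $s$, and $b,b',b''$ neighbours of $t$. A cell listed only once has its other end at the corresponding terminal. Provided each list is a clique, the frames
\[
F_1=[\,a\,b\,b'\,],\qquad F_2=[\,a\,a'\,m\mid m\,b\,b'\,]
\]
are weak by (T1), and the frames
\begin{align*}
F_3&=[\,a\,a'\,b\,b'\,], & F_4&=[\,a\,a'\,m\,m'\mid m\,m'\,b\,b'\,],\\
F_5&=[\,a\,b\,b'\,m\mid m\,a'\,b''\,], & F_6&=[\,\pi_1\,m\mid \pi_2\,m\,m'\mid \pi_3\,m'\,]
\end{align*}
are strong. In $F_6$ the $\pi_i$ are disjoint pairs of neighbours of terminals, at most one within $\Gamma(s)$ and at most one within $\Gamma(t)$. The terminals may be interchanged in all of these.

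\begin{lemma}\label{lm:bip}
Let $A,B$ be disjoint cliques of cells, and let Short's aim be to own both ends of an edge of the bipartite graph between them. If this game has value $i\ge1$, there is a frame of order $i$ on $A\cup B$, where $A$ and $B$ are regarded as the neighbourhoods of the terminals.
\end{lemma}

Proof: a path on three vertices in the bipartite graph gives $F_1$. If there is none, Cut wins by pairing the ends of each edge. A 4-cycle gives $F_3$, and two disjoint paths on three vertices give a strong frame by (T2). If neither occurs, the bipartite graph is a forest in which these paths meet pairwise. They then have a common vertex, and Cut wins by deleting it and pairing. $\Box$

\section{Networks and their reduction}

{\bf Definition} A {\em network} is a claw-free graph with a set of pairwise non-adjacent simplicial vertices, called {\em marks}. The marks are partitioned into {\em joints}, two of which are the terminals. All other vertices are cells. The game is played with each joint identified to a single, permanently black vertex.

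The graph of theorem \ref{th:main} is a network with two marks. A frame in a network may use any joints as vertices, in addition to free vertices. An edge at a joint must be adjacent to one of its marks. Lemma \ref{lm:suff} holds with the same proof.

Call a network {\em framed} if its value is 0, or it has a relaxed frame of order equal to its value, which can be taken ordinary if the network has no five-wheel. We will prove that every network is framed, using two reductions.

{\bf Splitting} Let $C$ be a clique of cells, partitioned into non-empty sets $C_1,C_2$. If $C=\Gamma(z_0)$ for a mark $z_0$, we may choose to delete $z_0$ first. Suppose that then
\begin{itemize}
\item[(a)] for each $v\in C$, the set $\Gamma(v)\m C$ is a clique;
\item[(b)] every vertex outside $C$ with neighbours in both $C_1$ and $C_2$ is a cell adjacent to a mark $z$ with $\Gamma(z)\cap C=C_1$.
\end{itemize}
Delete the edges between $C_1$ and $C_2$, and add two marks with neighbourhoods $C_1$ and $C_2$. They belong to the joint of $z_0$ if $z_0$ was deleted, and otherwise form a new joint. Note that (a) is automatic when $z_0$ is deleted.

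{\bf Collapsing} Let $A,B$ be disjoint cliques of cells such that no vertex outside $A\cup B$ is mixed on $A$ or on $B$. Suppose there are $a,a'\in A$ and $b,b'\in B$ with exactly the edges $ab,a'b'$ between them. Let $P$, $Q$, $M$ be the sets of outside vertices adjacent to $A$ only, to $B$ only, and to both. Suppose that $M$ is a clique.

The set $P$ is a clique, since its members are adjacent to $a$ and not to $b$. So is $Q$. A member of $M$ is adjacent to the non-adjacent cells $a,b'$. It is therefore a cell, and all its neighbours lie in $U\cup P\cup Q$, where $U=A\cup B\cup M$.

Delete $U$. If $P$ contains a mark, let $p$ be its joint. Otherwise add a mark with neighbourhood $P$, forming a new joint $p$. Define $q$ from $Q$ likewise. Finally add $\min(2,|M|+i)$ new cells, where $i$ is the value of the game of lemma \ref{lm:bip}. Each new cell is adjacent only to two new marks of its own, one in $p$ and one in $q$.

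\begin{lemma}\label{lm:red}
Splitting or collapsing a network $G$ gives a network $G'$, and creates no five-wheel. If $G'$ is framed, then $G$ is framed and has the same value.
\end{lemma}

Proof: in a split, the new neighbourhood of a cell of $C$ is covered by two cliques, by (a). For a cell $u$ as in (b), the cliques $\Gamma[z]$ and $\Gamma(u)\m\Gamma[z]$ lose no edge and cover its neighbourhood. All other neighbourhoods are unchanged. The same sets of cells connect the terminals before and after. A frame of $G'$ is a frame of $G$, with the new joint, if any, regarded as a free vertex.

In a collapse, the neighbours of $x\in P$ outside $U\cup P$ are not adjacent to $a$, so they form a clique. Thus the new neighbourhoods of cells in $P$ and $Q$ are covered by two cliques, and the other old cells keep theirs. This proves the first sentence.

An excursion of a black path into $U$ begins and ends in $P\cup Q$. It can be bypassed unless it leads from $P$ to $Q$, in which case it contains a cell of $M$ or an edge between $A$ and $B$. The game of obtaining such a cell or edge has value $\min(2,|M|+i)$. Hence $\val(G)\le\val(G')$ by lemma \ref{lm:sub}.

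Now take a relaxed frame of $G'$. A free vertex has degree at least two, so any new cell in the frame joins $p$ to $q$. By (T2) it suffices to supply a frame on $U$ between $p$ and $q$ of order $\min(2,|M|+i)$, whose edges at $p$ lie in $A$ and whose edges at $q$ lie in $B$. (If $p$ is a new joint it becomes a free vertex, which is allowed because $P\cup A$ is a clique; likewise $q$.)

If $M$ is empty or $i=2$, use lemma \ref{lm:bip}. If $|M|\ge2$, use $F_4$. If $|M|=1$ and $i=0$, use $F_2$. If $|M|=1$ and $i=1$, the bipartite graph has a path on three vertices and a disjoint edge: either one of $ab,a'b'$ extends to such a path, or both are components. Then use $F_5$. Lemma \ref{lm:suff} gives equality of the values. $\Box$

\section{Irreducible networks}\label{s:struct}

In this section and the next, the network admits neither reduction.

Suppose first that a cell is adjacent to two marks $z_0,z$. All neighbours of such a cell lie in $\Gamma[z_0]\cup\Gamma[z]$. So $\Gamma(z_0)$ can be split with $C_1=\Gamma(z_0)\cap\Gamma(z)$, unless $\Gamma(z_0)\subseteq\Gamma(z)$. By symmetry the two neighbourhoods are equal, and the component consists of this clique and the two marks.

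Now fix a mark $z$ in any other component that contains cells. Let $L_j$ be the set of vertices at distance $j+1$ from $z$, and put $K=L_0=\Gamma(z)$. Then $L_1$ contains no mark. For $v\in L_j$, let $\Gm(v)$ and $\Gp(v)$ be its neighbours in $L_{j-1}$ and $L_{j+1}$. For a set $Q$, let $\Gp(Q)$ be the union of the sets $\Gp(v)$, $v\in Q$. Since there is no claw, each $\Gp(v)$ is a clique, and for adjacent $v,w$ in one layer
\begin{equation}\label{e:nest}
\Gm(v)\subseteq\Gm(w)\quad\mbox{or}\quad\Gp(v)\subseteq\Gp(w).
\end{equation}
Since $K$ cannot be split,
\begin{equation}\label{e:conn}
\mbox{the two sides of any partition of $K$ have a common neighbour in $L_1$.}
\end{equation}

\begin{lemma}\label{lm:join}
Let $Q\subseteq L_j$ be a clique such that $\Gp(Q)$ is not a clique. Then there is a set $D$ with $D\subseteq\Gm(w)$ for all $w\in Q$, and $D=\Gm(w)$ whenever $\Gp(w)\ne\emptyset$.
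\end{lemma}

Proof: take $u,v\in Q$ and non-adjacent $x\in\Gp(u)$, $y\in\Gp(v)$. The sets $\Gp(u),\Gp(v)$ are incomparable, so $\Gm(u)=\Gm(v)=:D$ by (\ref{e:nest}). Each $w\in Q$ misses $x$ or $y$, so $D\subseteq\Gm(w)$. If the inclusion is strict, then $\Gp(w)\subseteq\Gp(u)\cap\Gp(v)$. Thus $w$ misses both $x$ and $y$, and any $h\in\Gp(w)$ would give the claw $(h;w,x,y)$. $\Box$

\begin{lemma}\label{lm:L2}
$L_2$ is a clique.
\end{lemma}

Proof: let $X$ be the set of vertices of $L_1$ with neighbours in $L_2$, and put $Y=L_1\m X$. We may assume $X\ne\emptyset$. The components $K_i\cup X_i$ of the bipartite graph between $K$ and $X$ will be called {\em classes}. A class is {\em complete} if every vertex of $K_i$ is adjacent to every vertex of $X_i$. By (\ref{e:nest}), adjacent vertices of $X$ in different classes have the same $\Gp$.

A vertex $y\in Y$ adjacent to $u\in K$ is adjacent to the rest of $\Gp(u)$. If it is adjacent to $x\in X$, then it is adjacent to all of $\Gm(x)$, by (\ref{e:nest}). So $y$ is adjacent to all or none of each class. Let $Y_i$ be the clique of those adjacent to class $i$. By (\ref{e:conn}), $Y$ is connected or empty, and every $Y_i$ is non-empty if there is more than one class.

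{\em Case 1: some class, say class 1, is incomplete.} For $u\in K_1$ the set $\Gp(\Gp(u))$ is a clique. Otherwise lemma \ref{lm:join} shows that all members of $\Gp(u)\cap X$ have the same set $D$ of neighbours in $K$. The lemma then applies equally to every vertex of $D$, and the class is complete.

Suppose $c,c'\in\Gp(X_1)$ are non-adjacent. Take a shortest path $x_0u_1x_1\ldots u_kx_k$ alternating between $X_1$ and $K_1$, with $c\in\Gp(x_0)$ and $c'\in\Gp(x_k)$. We have just shown that $k\ge2$. By minimality and (\ref{e:nest}), $\Gp(x_l)\subseteq\Gp(x_{l\pm1})$ for $0<l<k$. Any $h\in\Gp(x_1)$ therefore lies in $\Gp(x_0)\cap\Gp(x_k)$. As $x_1$ misses $c$ and $c'$, we get the claw $(h;x_1,c,c')$. Hence $\Gp(X_1)$ is a clique.

If there are other classes, choose non-adjacent $u\in K_1$, $x\in X_1$. Every other neighbour of a vertex of $Y_1$ is adjacent to $u$ or $x$, so $Y=Y_1$ by connectedness. Each $x'\in X\m X_1$ has a neighbour in $Y_1$ and misses $u$, so it is adjacent to $x$. Thus $\Gp(x')=\Gp(x)$, and $L_2=\Gp(X_1)$.

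{\em Case 2: every class is complete.} Let $X_1\ne\emptyset$, and try to split with $C_1=K_1$ and $C_2=X_1\cup Y_1$. Condition (b) holds, and (a) holds on $K_1\cup X_1$. So some $y\in Y_1$ has two non-adjacent neighbours outside $C$. Those outside $K$ miss $K_1$ and form a clique, so one of the two is in $K$, say $u\in K_3$, and the other, $o$, is not. As $u$ misses $X_1$, the vertex $o$ is adjacent to $X_1$. Hence $o\notin Y$, and $o$ lies in a third class, say $o\in X_2$.

Any two of the classes $1,2,3$ contain two non-adjacent vertices, one from each. So if a vertex of $Y$ is adjacent to two of these classes, each of its neighbours in $Y$ is adjacent to at least one of the two. In particular, every neighbour of $y$ in $Y$ is adjacent to two of the three classes. Every neighbour in $Y$ of such a vertex is adjacent to one of them, and so lies in $\Gamma[y]$. By connectedness, every vertex of $Y$ is adjacent to two of the three.

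Since $y$ is not the centre of a claw containing $u$, all edges between $X_1$ and $X_2$ are present. Any other $x\in X$ has a neighbour $y'\in Y$ adjacent to two of the three classes, neither containing $x$. (For $x\in X_3$ take $y'=y$.) Call these $i\in\{1,2\}$ and $j$. Considering $x$, a vertex of $X_i$ and a vertex of $K_j$ in $\Gamma(y')$, we see that $x$ is adjacent to $X_i$. So $\Gp$ is constant on $X$, and $L_2$ is a clique. $\Box$

\begin{theorem}\label{th:struct}
All the layers $L_2,L_3,\ldots$ are cliques. The component contains at most one mark other than $z$, and such a mark lies in the last layer.
\end{theorem}

Proof: suppose that $L_j$ is a clique, $j\ge2$, and that the set $K'$ of its vertices with neighbours in $L_{j+1}$ is non-empty.

If $L_j$ contains a mark $z_0$, then $\Gp(z_0)=\emptyset$ because $z_0$ is simplicial. By (\ref{e:nest}), $\Gm(v)\subseteq\Gm(z_0)$ for $v\in K'$. Then $\Gamma(z_0)$ can be split into $K'$ and the rest. So $L_j$ contains no mark.

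If $L_{j+1}$ is not a clique, take $D$ from lemma \ref{lm:join}, and put $C_1=D\cup(L_j\m K')$ and $C_2=K'$. Their union is a clique of cells. The outside neighbours of $C_2$ lie in $L_{j+1}$ and those of $C_1$ do not, so (b) holds. Condition (a) holds too, since the outside neighbours of a vertex in one part all miss the other part. This is again a split. The theorem follows by induction from lemma \ref{lm:L2}. $\Box$

\section{Components with two marks}\label{s:pieces}

A {\em piece} is a component with two marks, regarded as a network with these marks as its terminals $s,t$. Put $A=\Gamma(s)$ and $B=\Gamma(t)$, and let $M$ be the set of remaining cells. Let $L_j$ and $L'_j$ be the layers from $s$ and from $t$, with $t\in L_d$. The piece is {\em linear} if, from one of its ends, every layer is a clique. This includes the case $d=1$ found at the start of section \ref{s:struct}.

If $d\ge4$ the piece is linear. Indeed $L'_d\subseteq\Gamma[s]$, so $A\subseteq L'_{d-1}\cup L'_d$, and $L_1$ lies in the union of the cliques $L'_{d-2}$ and $L'_{d-1}$. A vertex $x\in L_1\cap L'_{d-2}$ has a neighbour $u\in A\cap L'_{d-1}$. The clique $\Gp(u)$ contains both $x$ and $L_1\cap L'_{d-1}$. So $L_1$ is a clique.

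Thus there are three kinds of piece: linear ones, and non-linear ones with $d=3$ or $d=2$.

\subsection{Linear pieces}

The following lemma is akin to the pairing theorems for the domination game on interval graphs in \cite{Bagan}.

\begin{lemma}\label{lm:int}
Suppose Short, moving second, can obtain a point in every member of a family of intervals of $\{1,\ldots,n\}$. Then there are disjoint pairs of consecutive points such that every interval contains a pair.
\end{lemma}

Proof: no interval has fewer than two points. If all have at least three, use $\{1,2\},\{3,4\},\ldots$. Otherwise let $\{i,i+1\}$ be an interval. If Cut takes $i$, Short must take $i+1$. Hence Short wins, moving second, on the family of sets $I\m\{i\}$ with $\max I\le i$. By symmetry he wins on the sets $I\m\{i+1\}$ with $\min I\ge i+1$. Apply induction to these two families and add the pair $\{i,i+1\}$. $\Box$

\begin{lemma}\label{lm:lin}
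A linear piece is framed.
\end{lemma}

Proof: let all $L_j$ be cliques. Suppose $u,u'\in L_{j-1}$ and $v,v'\in L_j$ have exactly the edges $uv,u'v'$ between them. By (\ref{e:nest}), $\Gm(u)=\Gm(u')$ and $\Gp(v)=\Gp(v')$. Extend $\{u,u'\}$ and $\{v,v'\}$ to a maximal pair of sets $A'\subseteq L_{j-1}$, $B'\subseteq L_j$ such that $\Gm$ is constant on $A'$, $\Gp$ is constant on $B'$, and every vertex of either set is mixed on the other.

An outside vertex $w$ mixed on $A'$ would lie in $L_j$. There would be $y,y'\in B'$ with $\Gm(w)\not\subseteq\Gm(y)$ and $\Gm(y')\not\subseteq\Gm(w)$. By (\ref{e:nest}) we could add $w$ to $B'$. Likewise no outside vertex is mixed on $B'$.

Suppose two outside vertices adjacent to all of $A'\cup B'$ are non-adjacent, say $x\in L_{j-1}$ and $y\in L_j$. Then $\Gp(x),\Gp(u)$ are incomparable, and so are $\Gm(y),\Gm(v)$. By (\ref{e:nest}) we could add both $x$ and $y$. Finally $t\notin B'$, since a neighbour of $t$ is not mixed on the last layer. So $A',B'$ can be collapsed, a contradiction.

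Consequently, within each layer the sets $\Gm$ are nested, and so are the sets $\Gp$. By (\ref{e:nest}) we can order each layer with $\Gm$ decreasing and $\Gp$ increasing, and with $t$ last. Concatenating the layers gives an order $s=v_0,v_1,\ldots,v_{n+1}=t$. The later neighbours of $v_i$ form an interval $I_i$ starting at $v_{i+1}$, and $I_i$ is a clique. Every $I_i$ that does not contain $t$ separates the terminals.

If the value is 2, apply lemma \ref{lm:int} to these intervals, and call the resulting pairs {\em groups}. If the value is 1, let Short's winning first move be a group by itself, and apply the lemma on each side of it. In both cases every $I_i$ contains $t$ or a whole group. Treat $\{s\}$ and $\{t\}$ as groups too. Taking $v_i$ to be the first vertex of a group shows that this group and the next together form a clique. So the groups of cells, in order, are the edges of a frame: a path from $s$ to $t$ with every edge doubled, except for one when the value is 1. $\Box$

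\subsection{Pieces with $d=3$}

\begin{lemma}\label{lm:three}
A non-linear piece with $d=3$ is framed.
\end{lemma}

Proof: there are no edges between $A$ and $B$. Put $M_A=M\cap L'_2$, $M_B=M\cap L_2$ and $M_0=L_1\cap L'_1$. Since $L'_2$ is a clique meeting $A$, we have $M_A\subseteq L_1$, and similarly $M_B\subseteq L'_1$. So these three sets partition $M$, and $L_1=M_A\cup M_0$.

Each cell of $M_0$ has a neighbour in $A\cap L'_2$, so it is adjacent to all of the clique $M_A$. As $L_1$ is not a clique, there are non-adjacent $m_1,m_2\in M_0$. A cell $a\in A\m L'_2$ has no neighbour in $M_0$. It has none in $M_A$ either, as this would be the centre of a claw with $a,m_1,m_2$. By (\ref{e:conn}), $A\subseteq L'_2$.

For $m\in M_0$ let $A_m$, $B_m$ be its neighbours in $A$, $B$. Two cells of $M_0$ with a common neighbour in $A\cup B$ are adjacent. If $m,m'$ are adjacent, then $A_m\subseteq A_{m'}$ or $B_m\subseteq B_{m'}$.

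Let $m\in M_0\m\Gamma[m_2]$, and let $A_{m'}$ meet $A_m$. We claim that $m'\notin\Gamma[m_2]$ or $A_{m'}=A_m$. If $m'$ is adjacent to $m_2$, then $B_{m'}\subseteq B_{m_2}$, since $A_{m'}\not\subseteq A_{m_2}$. So $B_{m'}$ is disjoint from $B_m$, and the adjacency of $m$ and $m'$ gives $A_{m'}=A_m$, as claimed.

Thus the union of the sets $A_m$ over $m\in M_0\m\Gamma[m_2]$ has no common neighbour in $M_0$ with the rest of $A$. By (\ref{e:conn}), $M_A\ne\emptyset$. A cell of $M_A$ is adjacent to all of $A\cup M_0$, so $A_m=A\m A_{m_2}$ for every such $m$. The claim, and its counterpart for $m_1$, now show that every $A_{m'}$ is one of the complementary sets $A_1=A_{m_1}$, $A_2=A_{m_2}$. The same holds at the other end, with $B_j=B_{m_j}$.

Let $M_{ij}$ be the set of $m\in M_0$ with $A_m=A_i$ and $B_m=B_j$. All the cells together form a multigraph $R$, with
\[
A_i:\ sp_i,\qquad M_A:\ p_1p_2,\qquad M_{ij}:\ p_iq_j,\qquad M_B:\ q_1q_2,\qquad B_j:\ q_jt.
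\]
The cells induce the line graph of $R$, with possibly some additional edges between $M_A$ and $M_B$. By theorem \ref{th:lehman} it suffices to show that these edges do not raise the value.

If some $M_{ij}$ has two cells, they are captured in both games, and after shorting them the two graphs coincide. So assume $|M_{ij}|\le1$. Choose a {\em core} of eight cells: $m_1$, $m_2$, $a_i\in A_i$, $b_j\in B_j$, $n\in M_A$ and $n'\in M_B$.

The core alone has value 0. If Short opens at $a_i$ or $n$, Cut deletes $n'$ and pairs each $m_j$ with $b_j$. Openings at $b_j$ or $n'$ are symmetric. If Short opens at $m_1$, Cut deletes $a_1$, forcing $a_2$, and then $b_1$, forcing $b_2$. He then deletes $m_2$ and pairs $n$ with $n'$. The opening $m_2$ is symmetric.

Any further cells lie in the four sets $A\cup M_A$, $B\cup M_B$, $M_{12}$, $M_{21}$. If they meet two of these sets, $R$ is strong by (T1). If they meet just one, $R$ is weak, as is directly checked, and Cut wins the piece moving first. For $A\cup M_A$ he deletes $n'$ and pairs as before, and $B\cup M_B$ is symmetric. For $M_{12}$ or $M_{21}$ he deletes the single extra cell. $\Box$

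\subsection{Pieces with $d=2$}

Let the piece be non-linear with $d=2$. Then $M\ne\emptyset$, and every cell of $M$ has neighbours in both $A$ and $B$. Call the components of the bipartite graph between $A$ and $B$ {\em ports}. A port is either a {\em loose} cell or a {\em bridge}, meaning that it contains an edge. There is at least one bridge. A bridge is {\em complete} if it is a clique.

Adjacent cells $a\in A$, $b\in B$ have the same neighbours in $M$, because $\Gamma(a)\m\Gamma[s]$ and $\Gamma(b)\m\Gamma[t]$ are cliques. So $m\in M$ is adjacent to all or none of a port; in the former case we say that $m$ {\em sees} it. Two cells that see the same port are adjacent. By (\ref{e:conn}), applied at both ends, every port is seen and $M$ is connected.

Group the ports into {\em families}. Each bridge is a family by itself, the loose cells of $A$ form one, and those of $B$ form another. Since there is no claw $(m;a,b,m')$, for adjacent $m,m'\in M$
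\begin{equation}\label{e:fam}
\mbox{the ports seen by $m$ but not by $m'$ lie in a single family,}
\end{equation}
and none of them is an incomplete bridge. So an incomplete bridge is seen by all of $M$.

\begin{lemma}\label{lm:hub}
Every complete bridge is seen by a cell that also sees an incomplete bridge or two further families. The set $M$ is a clique, and the piece has a weak frame.
\end{lemma}

Proof: suppose the first statement fails for a bridge $e$. Let $H$ be the set of cells that see $e$, and put $C_1=e\cap A$, $C_2=(e\cap B)\cup H$. Condition (b) holds with the mark $s$, and (a) holds on $e$. For $m\in H$, the outside neighbours in $A\cup B$ lie in one family and form a clique. Those in $M$ miss $e$, so they form a clique, and by (\ref{e:fam}) they see every other port that $m$ sees. Thus (a) holds and $C$ can be split, a contradiction.

If some bridge is incomplete, $M$ is a clique. Otherwise some $h\in M$ sees three ports in different families. By (\ref{e:fam}), each neighbour of $h$ in $M$ sees two of them. A neighbour in $M$ of a cell that sees two of them sees at least one, and so lies in $\Gamma[h]$. By connectedness every cell of $M$ sees two of the three, and $M$ is a clique.

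A bridge with at least three cells gives $F_1$. If there is none, the cell $h$ above can be chosen to see a bridge. It then has two neighbours in each of $A$ and $B$, giving $F_2$. $\Box$

\begin{lemma}\label{lm:two}
A non-linear piece with $d=2$ is framed, provided all networks with fewer cells are framed.
\end{lemma}

Proof: by lemma \ref{lm:hub}, it suffices to find a strong relaxed frame or a win for Cut moving first. A designated block will be used only when there is a five-wheel. At each step we assume that the earlier constructions are unavailable.

{\em Case 1: there are at least two bridges.} Suppose first that a cell $m$ sees two bridges $e,f$. Every cell of $M$ sees $e$ or $f$, so every bridge is seen together with another. A bridge with three or more cells would give $F_5$. So all bridges are single edges; write $e=\{a_e,b_e\}$ with $a_e\in A$.

If $M=\{m\}$, Cut deletes $m$ and pairs the ends of each bridge. If another cell sees both $e$ and $f$, we have $F_4$. So each other cell sees exactly one of them, and by (\ref{e:fam}) it sees all other ports seen by $m$. Thus every port other than $e,f$ is seen by some $m'\ne m$. Such a cell sees, say, $e$. A third bridge $g$ would give $F_6$ with the pairs $f,e,g$. So $e,f$ are the only bridges.

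Suppose $m$ sees a loose cell, say $\alpha\in A$. Then all of $M$ sees $\alpha$. Another loose cell $\alpha'\in A$ gives $F_6$ with the pairs $f,e,\{\alpha,\alpha'\}$. A loose cell $\beta\in B$ gives $F_6$ with the pairs $f,\{a_e,\alpha\},\{b_e,\beta\}$. So $\alpha$ is the only loose cell.

If $|M|\ge3$, take free vertices for $e$, $f$ and $\alpha$, joined to the terminals by the cells of these ports. Let $m$ join the first two. Let each of two further cells join the vertex for $\alpha$ to that for the bridge it sees. This frame is strong by (T1). If instead $M=\{m,m'\}$, Cut deletes $m$, pairs the ends of each bridge, and pairs $\alpha$ with $m'$.

Two possibilities remain: either $m$ sees only $e$ and $f$, or no cell sees two bridges. In the latter event choose any two bridges $e,f$. In both events all bridges are complete. By lemma \ref{lm:hub} there are cells $c_1,c_2$, seeing $e,f$ respectively and no other bridge, each of which sees loose cells on both sides. By (\ref{e:fam}) they see common loose cells $\alpha\in A$ and $\beta\in B$. Take edges $a_1b_1$ in $e$ and $a_2b_2$ in $f$, with $a_i\in A$ and $b_i\in B$. These eight cells form a block between $s$ and $t$, which is a strong relaxed frame. The cycle $\alpha a_1b_1\beta c_2$ makes $c_1$ the centre of a five-wheel.

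{\em Case 2: there is one bridge $e$.} Let $H$ be the set of cells that see it, and put $N=M\m H$. Since $L_1$ is not a clique, there is some $n\in N$, and so $e$ is complete. By lemma \ref{lm:hub}, some $h\in H$ sees loose cells $\alpha\in A$ and $\beta\in B$. By (\ref{e:fam}), every cell of $N$ sees all loose cells that are seen from $H$, and every cell of $M$ sees at least two of $e,\alpha,\beta$.

We use frames with free vertices $p,r,r'$ for $e,\alpha,\beta$, joined to the terminals by the cells of these ports. A cell of $M$ may join any two of these vertices whose ports it sees.

{\em Case 2a: $|e|\ge3$.} If $e$ has two cells on each side, we have $F_3$. So by symmetry let $e\cap A=\{a\}$ and $b,b'\in e\cap B$. Put $h=pr$ and $n=rr'$. After $p$ is contracted into $t$, the edges $h,n,\beta$ form a triangle. A third cell of $M$ would double one of its sides, making the frame strong. So $M=\{h,n\}$, and $n$ sees every loose cell. Another loose cell $\alpha'\in A$ or $\beta'\in B$ gives the strong frame
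\[
[\,\alpha\,\alpha'\,n\mid n\,h\,\beta\mid h\,a\,b\,b'\,]\quad\mbox{or}\quad
[\,\alpha\,n\,h\mid n\,\beta\,\beta'\mid h\,a\,b\,b'\,].
\]
If there is none, Cut deletes $a$, forcing $\alpha$. He then deletes $h$ and pairs $n$ with $\beta$.

{\em Case 2b: $e=\{a,b\}$, and $H$ has a second cell $g$.} If $g$ sees $\alpha$ and $\beta$, we have $F_4$. So by symmetry $g$ sees $\alpha$ but not $\beta$. Put $g=pr$, $n=rr'$ and $h=r'p$. A fourth cell of $M$ would double a side of this triangle, making the frame strong. So $M=\{h,g,n\}$, and $n$ sees every loose cell.

Another loose cell $\alpha'\in A$ is also seen by $g$, by (\ref{e:fam}). Adding it as an edge $sr$ makes the frame strong. Another loose cell $\beta'\in B$ gives the strong frame
\[
[\,a\,b\,g\,h\mid \alpha\,g\,h\,n\mid n\,\beta\,\beta'\,].
\]
If there is none, Cut deletes $b$, forcing $\beta$, and then $\alpha$, forcing $a$. He then deletes $h$ and pairs $g$ with $n$.

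{\em Case 2c: $e=\{a,b\}$ and $H=\{h\}$.} Let $G_1$ be the network obtained by deleting $a,b,h$. If $\val(G_1)=0$, Cut wins by deleting $h$, pairing $a$ with $b$, and answering in $G_1$.

Otherwise $G_1$ has a weak relaxed frame $R$. Every neighbourhood in $G_1$ is covered by two cliques. For a cell of $N$ this follows from (\ref{e:fam}), since every other cell of $N$ sees all its neighbours in $A$ or all its neighbours in $B$. So $G_1$ has no five-wheel, and $R$ may be taken ordinary.

Call a vertex of $R$ {\em left} if it is $s$ or meets a loose cell of $A$ not seen by $h$. Define {\em right} vertices similarly, using $t$ and $B$. An edge at a left vertex either lies in $A$, or lies in $N$ and sees a loose cell of $A$ that $h$ does not see. The corresponding statement holds on the right. By (\ref{e:fam}), no edge meets both a left and a right vertex. Since $R$ is connected, some vertex $x$ is neither left nor right. Every edge at $x$ is adjacent to $h$. Add a free vertex joined to $s,t,x$ by $a,b,h$. The result is a strong frame by (T3). $\Box$

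\section{Solution of the game}

Proof of theorem \ref{th:main}: by lemma \ref{lm:suff}, it suffices to show that every network is framed. Use induction on the number of cells, and then on the number of edges between cells. A collapse lowers the first number. A split keeps the first and lowers the second. So by lemma \ref{lm:red} we may assume that the network is irreducible.

By section \ref{s:struct}, every component has at most two marks. Components with fewer than two, or with both in the same joint, cannot help Short. Every other component is a piece, and is framed by lemma \ref{lm:lin}, \ref{lm:three} or \ref{lm:two}.

Form a multigraph on the joints, representing each such piece by as many parallel edges as its value. By lemma \ref{lm:sub}, the edge game on this multigraph has the same value as the network. If that value is positive, theorem \ref{th:lehman} supplies a subgraph which is strong or weak accordingly. Replace its edges by frames of the corresponding pieces, using (T2). This gives the required relaxed frame, with no designated block if there is no five-wheel. $\Box$

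\begin{theorem}\label{th:alg}
If no cell of $G$ is the centre of a claw, then the value of the Shannon game on $G$, a relaxed frame certifying it when it is positive, and an optimal move can be found in polynomial time. On graphs with no induced $K_{1,4}$, deciding the winner is PSPACE-complete.
\end{theorem}

Proof: add the dead edges at the terminals and follow the proof above. Irreducibility was used only for specific candidate reductions. These are read off from the neighbourhoods of marks, the layers, the classes and the bridges, or are grown one or two vertices at a time as in lemma \ref{lm:lin}. All can be tested in polynomial time. Whenever one is available, perform it and start again. The number of reductions is at most the number of cells plus the number of edges.

Linear pieces are solved by the recursion of lemma \ref{lm:int}, trying every first move for Short. The other pieces are solved by the explicit tests in lemmas \ref{lm:three} and \ref{lm:two}. The only further recursion is on $G_1$ in case 2c. These calls involve disjoint sets of cells, with fewer cells in total than the network, so the overall time is polynomial. Lehman's game on the joints gives the value, and lemma \ref{lm:red} carries the frame back.

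Deleting a cell preserves the hypothesis. So does shorting a cell $v$: afterwards each former neighbour $u$ has its neighbourhood covered by the cliques $\Gamma(v)$ and $\Gamma(u)\m\Gamma[v]$. An optimal move can therefore be found by trying every cell.

For the last statement, take a Hex position, with its borders represented by stones. Delete the white stones, short the black ones, and add the dead edges at the terminals. The six positions around an empty cell form three adjacent pairs. The neighbours arising from one pair form a clique. So every neighbourhood is covered by three cliques, and there is no induced $K_{1,4}$. Reisch's theorem \cite{Reisch} gives hardness, and the game clearly lies in PSPACE. $\Box$

\subsection{Discussion}

Theorem \ref{th:main} describes all of Short's wins on claw-free graphs, of whatever size. It complements the study of small minimal links in \cite{Links}. We do not claim that $\Theta$ is new as a link. The point is that no other exception occurs.

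The restriction to two terminals matters, since recognizing captured sets in the multi-Shannon game of \cite{Bj,Steane} remains PSPACE-hard on claw-free graphs. To see this, take a hypergraph with non-empty edges on a set $S$. Make $S$ a clique, and add a vertex $w$ adjacent to all of it. For each hyperedge add a vertex adjacent to its members, and make these last vertices a clique. The graph is covered by two cliques, so it is claw-free. The set $S$ is captured exactly when Short, moving second, can obtain a point in every hyperedge, and deciding this is PSPACE-complete \cite{Schaefer}.

\section{Conclusion}

On claw-free graphs, the Shannon game reduces in polynomial time to Lehman's edge game. Short's wins are accounted for by two disjoint spanning trees and one block of eight cells. Unless $\mathrm{P}=\mathrm{PSPACE}$, the game on graphs with no induced $K_{1,r}$ is therefore solvable in polynomial time exactly when $r\le3$. General Hex positions contain claws and are not covered. We leave open which other forbidden induced subgraphs, such as the claw with one edge subdivided, make the game tractable.

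\begin{thebibliography}{99}
\bibitem{Lehman} A. Lehman, A solution of the Shannon switching game, J. Soc. Indust. Appl. Math. 12 (1964) 687--725.
\bibitem{Edmonds} J. Edmonds, Lehman's switching game and a theorem of Tutte and Nash-Williams, J. Res. Nat. Bur. Standards 69B (1965) 73--77.
\bibitem{Bruno} J. Bruno, L. Weinberg, A constructive graph-theoretic solution of the Shannon switching game, IEEE Trans. Circuit Theory 17 (1970) 74--81.
\bibitem{ET} S. Even, R. E. Tarjan, A combinatorial problem which is complete in polynomial space, J. ACM 23 (1976) 710--719.
\bibitem{Reisch} S. Reisch, Hex ist PSPACE-vollst\"andig, Acta Informatica 15 (1981) 167--191.
\bibitem{Bj} Y. Bj\"ornsson, R. Hayward, M. Johanson, J. van Rijswijck, Dead cell analysis in Hex and the Shannon game, in: Graph Theory in Paris, Birkh\"auser, 2007, 45--59.
\bibitem{Steane} A. M. Steane, Threat, support and dead edges in the Shannon game, arXiv:1210.7985.
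\bibitem{Minty} G. J. Minty, On maximal independent sets of vertices in claw-free graphs, J. Combin. Theory Ser. B 28 (1980) 284--304.
\bibitem{Sbihi} N. Sbihi, Algorithme de recherche d'un stable de cardinalit\'e maximum dans un graphe sans \'etoile, Discrete Math. 29 (1980) 53--76.
\bibitem{GGS} F. Galliot, S. Gravier, I. Sivignon, Maker-Breaker is solved in polynomial time on hypergraphs of rank 3, arXiv:2209.12819.
\bibitem{CS} M. Chudnovsky, P. Seymour, Claw-free graphs. V. Global structure, J. Combin. Theory Ser. B 98 (2008) 1373--1410.
\bibitem{FOS} Y. Faenza, G. Oriolo, G. Stauffer, An algorithmic decomposition of claw-free graphs leading to an $O(n^3)$-algorithm for the weighted stable set problem, Proc. SODA 2011.
\bibitem{NS} P. Nobili, A. Sassano, An $O(n^2\log n)$ algorithm for the weighted stable set problem in claw-free graphs, arXiv:1501.05775.
\bibitem{Bagan} G. Bagan, E. Duch\^ene, V. Gledel, T. Lehtil\"a, A. Parreau, Partition strategies for the Maker-Breaker domination game, arXiv:2406.15165.
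\bibitem{Links} A. M. Steane, Minimal and irreducible links in the Shannon game, arXiv:1301.6612.
\bibitem{Schaefer} T. J. Schaefer, On the complexity of some two-person perfect-information games, J. Comput. System Sci. 16 (1978) 185--225.
\end{thebibliography}

\end{document}
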